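\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\bs X}
\newcommand{\B}{\bs B}
\newcommand{\x}{\bs x}
\newcommand{\bth}{\bs\theta}
\newcommand{\W}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\sD}{\mathsf D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Functional central limit theorems for projections of random motion in a convex body and on a hypercube}
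\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skipper proved that projections of random walk on the hypercube converge to an Ornstein--Uhlenbeck process when the largest coordinate of the direction tends to zero, and proposed a functional central limit theorem for convex bodies. We prove such a theorem. For stationary reflected Brownian motion in any isotropic convex body in $\R^d$, a typical projection is within $O(d^{-1/2}\log^5d)$ of a fixed Gaussian process, in the Wasserstein distance for the uniform norm on a bounded time interval. The exponent $1/2$ is optimal, and the Gaussian process need not be Markov. For unconditional bodies we obtain a bound in every direction. For an arbitrary body and an arbitrary starting point we obtain the slower rate $d^{-1/9}$ for typical directions. For Skipper's walk with bounded initial projection, we determine the distance to the Ornstein--Uhlenbeck process in every direction, up to a logarithmic factor.
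\end{abstract}

\section{Introduction}

Most one-dimensional marginals of an isotropic convex body of high dimension are nearly Gaussian. This is Klartag's central limit theorem \cite{k07}, which rests on a principle of Sudakov \cite{sud} and of Diaconis and Freedman \cite{df}. The static theory is now very precise. A typical marginal is within $C/d$ of the normal law in Kolmogorov distance \cite{k26}, and for unconditional bodies there is a bound in each direction \cite{k09}. Moreover, Bizeul, Klartag and Lehec \cite{bkl}, using a criterion of Song and Zhang, have presented a proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture.

Skipper \cite{skipper} replaced the random point by a random trajectory. His main theorem concerns a nearest neighbour walk $\X$ on $\{-1,1\}^d$ and a unit vector $\bth$. It states that $\ip\bth\X$ converges weakly to an Ornstein--Uhlenbeck (OU) process if $|\bth|_\infty\to0$ and the initial values converge. He proved a companion result for spherical Brownian motion, and regarded both as special cases of a functional central limit theorem for convex bodies, which he left open.

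Here we establish that theorem for reflected Brownian motion. For the stationary motion in an isotropic body, the rate is optimal up to a power of $\log d$. If the body is also unconditional, Skipper's condition $|\bth|_\infty\to0$ again suffices for Gaussian approximation. For a motion started at any given point of any body, we obtain a polynomial rate. The approximating process is in general not OU, and for the solid cube it is not even Markov. In the stationary case we characterise when the OU limit occurs. The same method sharpens Skipper's own theorem: for bounded initial values, the distance to the OU process is of order $|\bth|_\infty$, up to a power of $\log(e/|\bth|_\infty)$.

The earlier work that we know of on such projections concerns cases where the projected process is Markov. The diagonal projection of the walk is the Ehrenfest urn, studied by Kac \cite{kac}, Schach \cite{schach} and Mont\'egut \cite{mon}. For the urn in continuous time, Kurtz's strong approximation \cite{kurtz} gives the rate $d^{-1/2}\log d$, with a smaller logarithmic factor than ours. For the sphere, the rate $d^{-1/2}$ appears in \cite[Appendix B]{bckl}. Stein's method on path space was begun by Barbour \cite{barbour}, and gives Wasserstein rates for partial sums and for functionals of Poisson measures \cite{cd,bcdm}. We know of no earlier functional result for general convex bodies.

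Several of our tools are borrowed. Dyadic Gaussian approximation goes back to Koml\'os, Major and Tusn\'ady \cite{kmt}, and Chatterjee \cite{chat} connected it with Stein kernels. Such kernels on Wiener space come from Nourdin and Peccati \cite{np}. The use of a non-degenerate covariance to gain an integration by parts is familiar from Fang and Koike \cite{fk}. For convex bodies we build a kernel from the forward and backward martingales of Lyons and Zheng \cite{lz}. The main work is to show that this kernel concentrates on all time scales, with no assumption on the boundary.

\section{Set-up and main results}

Throughout, $T\ge1$ is fixed and $d\ge2$. Constants $C,c>0$ depend only on $T$, and $u\lesssim v$ means $u\le Cv$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, or of the length of a random vector. For real processes on $[0,T]$ put
\[
\W(Y,Z):=\inf\E\sup_{t\le T}|Y_t-Z_t|,
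\]
the infimum being over all couplings. Given a process $\X$ in $\R^d$ and a unit vector $\bth$, let $Y^{\bth}_t:=\ip\bth{\X_t}$. If $\bth$ is random, $\W(Y^{\bth},Z)$ is computed with $\bth$ frozen, and $\E_{\bth}$ averages the result. The OU process $U$ solves $dU=-U\,dt+\sqrt2\,dB$.

\subsection{Continuous case: Brownian motion in a convex body}

Let $\mu$ be a log-concave probability density on $\R^d$, and let $\X$ be the diffusion with Dirichlet form $\int|\nabla f|^2d\mu$; see \cite{asz}. If $\mu$ is uniform on a convex body, $\X$ is normally reflected Brownian motion with generator $\Delta$. We call $\mu$ \emph{isotropic} if it has mean zero and identity covariance, and \emph{unconditional} if it is invariant under sign changes of the coordinates.

\begin{thm}\label{main}
Let $\mu$ be isotropic and log-concave, and let $\X$ be stationary.
\begin{enumerate}
\item[(i)] Let $G$ be the centred Gaussian process with covariance $d^{-1}\E\ip{\X_s}{\X_t}$. For $\bth$ uniform on the unit sphere,
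\[
\E_{\bth}\W(Y^{\bth},G)\le C\,\frac{\log^5d}{\sqrt d}.
\]
\item[(ii)] Suppose that $\mu$ is unconditional. For every unit vector $\bth$, the centred Gaussian process $G^{\bth}$ with the covariance of $Y^{\bth}$ satisfies
\[
\W(Y^{\bth},G^{\bth})\le C\,|\bth|_\infty\log^5(e/|\bth|_\infty).
\]
\item[(iii)] For each large $d$ divisible by $4$ there is an isotropic convex body for which, with $\bth$ uniform, $\E_{\bth}\W(Y^{\bth},Z)\ge c/\sqrt d$ for every process $Z$ not depending on $\bth$.
\end{enumerate}
\end{thm}

Parts (i) and (ii) follow from Proposition \ref{prop}, and (iii) is proved in Section \ref{sec:lim}. The next result, proved in Section \ref{sec:fixed}, needs neither isotropy nor stationarity. We do not claim that its exponent is optimal.

\begin{thm}\label{fixed}
Let $\X$ be reflected Brownian motion in any convex body $K\subset\R^d$, started at any $\x\in K$. Put $\bar\X_t:=\X_t-\E\X_t$, and let $G^{\x}$ be the centred Gaussian process with covariance $d^{-1}\E\ip{\bar\X_s}{\bar\X_t}$. For $\bth$ uniform on the unit sphere,
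\[
\E_{\bth}\W\big(\ip\bth{\bar\X},G^{\x}\big)\le Cd^{-1/9}.
\]
\end{thm}

For centred $f$, write $\|f\|_{H^{-1}(\mu)}:=\sup\{\int fh\,d\mu:\int|\nabla h|^2d\mu\le1\}$.

\begin{cor}\label{ou}
Let $\mu_d$ be isotropic and log-concave on $\R^d$, let $\X$ and $U$ be stationary, and let $\bth$ be uniform. Then $\E_{\bth}\W(Y^{\bth},U)\to0$ if and only if $d^{-1}\sum_i\|x_i\|^2_{H^{-1}(\mu_d)}\to1$.
\end{cor}

\begin{rem}\label{solid}
For the solid cube $[-\sqrt3,\sqrt3]^d$, expansion in Neumann eigenfunctions shows that $G$ and every $G^{\bth}$ have covariance
\[
\frac{96}{\pi^4}\sum_{k\ \mathrm{odd}}k^{-4}e^{-\pi^2k^2|t-s|/12}.
\]
This is not a single exponential, so the limit is not Markov.
\end{rem}

\subsection{Discrete case: random walk on a hypercube}

Now let $\X$ be the walk of \cite{skipper} on $\{-1,1\}^d$. Fix $p\in(0,1]$ and put $\delta:=2p/d$. At each of the times $\delta,2\delta,\dots$, with probability $p$, a uniformly chosen coordinate changes sign.

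\begin{thm}\label{cube}
For every $p$, every starting vertex $\x$ and every unit vector $\bth$, the OU process started at $y:=\ip\bth\x$ satisfies
\[
\tfrac15|\bth|_\infty\le\W(Y^{\bth},U)\le C(1+|y|)\,|\bth|_\infty\log^7(e/|\bth|_\infty).
\]
If $y\to u$ as $d\to\infty$, then $Y^{\bth}$ converges weakly to the OU process started at $u$ if and only if $|\bth|_\infty\to0$.
\end{thm}

The ``if'' part of the last sentence is Theorem 2.2 of \cite{skipper}. The proof occupies Section \ref{sec:cube}.

\section{A dyadic comparison lemma}

Fix $a\in(0,1]$ and let $n$ be the least integer with $2^{-n}\le a^2/4$. Thus $2\le n\lesssim\log(e/a)$ and $a^{-2}\le2^n$. For $0\le k\le n$, let $\cD_k$ be the partition of $(0,T]$ into half-open intervals of length $r_k:=T2^{-k}$. Note that $r_k\ge a^2/8$. We often use the bound
\begin{equation}\label{max}
\E\max_{i\le N}|\xi_i|\le4\max_{i\le N}\|\xi_i\|_n\qquad(N\le2^{n+2}).
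\end{equation}

For a path $z$ write $z(I):=z_t-z_s$ if $I=(s,t]$, and $z(*):=z_0$. Let $\omega(z)$ be the largest oscillation of $z$ on the closure of an interval of $\cD_n$. We describe $z$ on the grid $r_n\mathbb Z\cap[0,T]$ by its Schauder coordinates $z_\alpha$, each of which has a level $|\alpha|$. The coordinates of level $0$ are $z(*)$ and $z(I_\alpha)$ with $I_\alpha=(0,T]$. Those of level $k\in\{1,\dots,n\}$ are $\frac12(z(I_\alpha^-)-z(I_\alpha^+))$, where $I_\alpha\in\cD_{k-1}$ has halves $I_\alpha^\pm$. The maximum of $|z|$ on the grid is at most $2\|z\|_\bullet$, where
\[
\|z\|_\bullet:=\sum_{k=0}^n\max_{|\alpha|=k}|z_\alpha|.
\]
Parseval's identity for the Haar basis gives
\begin{equation}\label{pars}
\sum_{|\beta|\le k}2^{|\beta|}z_\beta^2\le z(*)^2+2^k\sum_{I\in\cD_k}z(I)^2 .
\end{equation}
A matrix $\Gamma=(\Gamma_{\alpha\beta})$ is regarded as a function of two grid times, so that its double increments $\Gamma(I,I')$ are defined. For $I\in\cD_k$ put
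\[
e_\Gamma(I)^2:=2^k\sum_{I'\in\cD_k}\big(\Gamma(I,I')^2+\Gamma(I',I)^2\big)+\Gamma(I,*)^2+\Gamma(*,I)^2+\Gamma(*,*)^2 .
\]
For processes that start at $0$, the coordinate $*$ is omitted everywhere.

Let $Z$ be a centred Gaussian process whose coordinates have covariance matrix
\begin{equation}\label{nondeg}
\Sigma\ge\kappa\operatorname{diag}(2^{-|\alpha|}),
\end{equation}
where $\kappa>0$ depends only on $T$. Let $\sigma>0$, and let $g$ be an independent standard Gaussian vector. If $f$ is $1$-Lipschitz for $\|\cdot\|_\bullet$, set $f_s(z):=\E f(z+\sqrt{1-s}\,Z+\sigma g)$ for $0\le s\le1$.

\begin{lem}\label{comp}
Let $Y$ be a process and $\tau$ a random matrix on the same probability space, both integrable. Put $\Gamma:=\tau-\Sigma$ and
\[
\cR_s(f):=\E\big[s^{-1/2}\ip Y{\nabla f_s(\sqrt sY)}-\ip\tau{\nabla^2f_s(\sqrt sY)}\big].
\]
Then
\[
\W(Y,Z)\lesssim\E\omega(Y)+\E\omega(Z)+n^{3/2}\Big(\sigma+\max_I\|e_\Gamma(I)\|_n\Big)+\sup_f\int_0^1|\cR_s(f)|\,ds .
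\]
\end{lem}

\begin{proof}
A coupling on the grid extends to a coupling of the paths, at the cost of the two oscillation terms. By Kantorovich duality it remains to bound $\E f(Y)-\E f(Z)$. Adding $\sigma g$ costs $\sigma\E\|g\|_\bullet\lesssim\sigma n^{3/2}$. Gaussian integration by parts gives
\begin{equation}\label{interp}
2\frac d{ds}\E f_s(\sqrt sY)=\cR_s(f)+\E\ip\Gamma{\nabla^2f_s(\sqrt sY)} .
\end{equation}
By \eqref{nondeg}, the noise $\sqrt{1-s}\,Z+\sigma g$ has the law of
\begin{equation}\label{noise}
\eta=(h_\alpha g_\alpha)_\alpha+Z',\qquad h_\alpha^2:=\kappa(1-s)2^{-|\alpha|}+\sigma^2,
\end{equation}
with $Z'$ Gaussian and independent of $g$. Put $H_{\alpha\beta}:=\Gamma_{\alpha\beta}+\Gamma_{\beta\alpha}\ind_{|\beta|<|\alpha|}$. We use the symmetry of the Hessian and integrate by parts in the \emph{coarser} index:
\[
\ip\Gamma{\nabla^2f_s(z)}=\E_\eta\sum_\alpha\partial_\alpha f(z+\eta)\sum_{|\beta|\le|\alpha|}H_{\alpha\beta}\,g_\beta/h_\beta .
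\]
The Lipschitz condition says that $\sum_{|\alpha|=k}|\partial_\alpha f|\le1$ for every $k$. Given $\Gamma$, the inner sum is Gaussian. By \eqref{pars} its $L^n$ norm is at most $C\sqrt n\,(1-s)^{-1/2}\max_I\|e_\Gamma(I)\|_n$. Apply \eqref{max} at each level, sum over the $n+1$ levels, and integrate \eqref{interp}.
\end{proof}

\section{Results for convex bodies}

We use the KLS theorem \cite[Theorem 1.1]{bkl}: there is a universal $C_P$ such that $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for every isotropic log-concave $\mu$ and every locally Lipschitz $f\in L^2(\mu)$.

Let $\bth$ be a random unit vector independent of $\X$. Put $D:=\E\bth\bth^\top$ and $a:=\|D\|_\op^{1/2}$, so that $\tr D=1$ and $|D|_\HS\le a$. Assume that, for all matrices $A$ and all $q\ge2$,
\begin{equation}\label{hw}
\|\bth^\top A\bth-\tr(DA)\|_q\le Cqa\|A\|_\op .
\end{equation}

\begin{prop}\label{prop}
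Let $\mu$ be isotropic and log-concave, and let $\X$ be stationary. Under \eqref{hw}, the centred Gaussian process $G$ with covariance $\E\ip{D\X_s}{\X_t}$ satisfies $\E_{\bth}\W(Y^{\bth},G)\lesssim an^5$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}(i),(ii)]
For (i) we have $D=\mathrm{Id}/d$. To check \eqref{hw} we may assume $\tr A=0$, and write a standard Gaussian vector as $\bs g=|\bs g|\bth$. Independence and hypercontractivity give
\[
d\,\|\bth^\top A\bth\|_q\le\|\bs g^\top A\bs g\|_q\lesssim q\sqrt d\,\|A\|_\op .
\]
For (ii), multiply the coordinates of the given direction by independent random signs. This does not change the law of $Y^{\bth}$. Now $D=\operatorname{diag}(\theta_j^2)$, $a=|\bth|_\infty$ and $G=G^{\bth}$. Bonami's inequality bounds the left side of \eqref{hw} by $Cq|D^{1/2}AD^{1/2}|_\HS\le Cqa\|A\|_\op$.
\end{proof}

\subsection{A Stein kernel from time reversal}

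For a unit vector $\bs e$, let $\nu_{\bs e}$ be the spectral measure of the function $\ip{\bs e}\cdot$ for the negative of the generator. It has mass $1$ by isotropy, first moment $|\bs e|^2=1$, and support in $[1/C_P,\infty)$. Hence
\begin{equation}\label{spec}
\E G_sG_t=\int e^{-\lambda|t-s|}\nu(d\lambda),\qquad \nu:=\E_{\bth}\nu_{\bth},\qquad\int\lambda\,\nu(d\lambda)=1 .
\end{equation}
In particular $\E(G_t-G_s)^2\le2|t-s|$. The Sudakov--Fernique inequality, Gaussian concentration and \eqref{max} then give $\E\omega(G)\lesssim a\sqrt n$.

We next check \eqref{nondeg}. Markov's inequality gives $\nu[1/C_P,2]\ge\frac12$. Let $\phi$ be a signed measure on the grid, let $\lambda\in[1/C_P,2]$, and put $\psi(s):=\int_{[s,T]}e^{-\lambda(t-s)}\phi(dt)$. Then
\[
\iint e^{-\lambda|t-s|}\phi(ds)\phi(dt)=\psi(0)^2+2\lambda\int_0^T\psi^2,\qquad\phi[s,T]=\psi(s)+\lambda\int_s^T\psi .
\]
So $\operatorname{Var}\int G\,d\phi\ge c\big(\phi[0,T]^2+\int_0^T\phi[s,T]^2ds\big)$. The bracket is the corresponding variance for Brownian motion with a standard normal starting point. The Schauder coordinates of that process are independent, with variances of order $2^{-|\alpha|}$. This proves \eqref{nondeg}.

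Suppose for now that $\mu=e^{-V}$, with $V$ smooth and convex and $\nabla^2V$ bounded. No constant below depends on this bound. Run $\X$ on $[-L,T]$, where $L:=C_Pn$, so that $e^{-L/C_P}\le a$. Define $\B$ and $\hat\B$ through their increments:
\[
\sqrt2\,\B(I):=\X(I)+\int_I\nabla V(\X_s)\,ds,\qquad\sqrt2\,\hat\B(I):=\X(I)-\int_I\nabla V(\X_s)\,ds .
\]
Then $\B$ is a Brownian motion independent of $\X_{-L}$. By reversibility, $\hat\B$ is a Brownian motion independent of $\X_T$. Either pair determines $\X$, and we have the Lyons--Zheng decomposition
\begin{equation}\label{lz}
\X(I)=\big(\B(I)+\hat\B(I)\big)/\sqrt2 .
\end{equation}
It follows that $\E\omega(Y^{\bth})\lesssim a\sqrt n$, and that for $q\ge2$
\begin{equation}\label{incr}
\|D^{1/2}\X(I)\|_q\lesssim\sqrt{q|I|},\qquad\|D\X(I)\|_q\lesssim a\sqrt{q|I|}.
\end{equation}

For $s\le t$ let $Q_{s,t}$ solve $\partial_tQ_{s,t}=-\nabla^2V(\X_t)Q_{s,t}$ with $Q_{s,s}=\mathrm{Id}$, and put $Q_{t,s}:=Q_{s,t}^\top$. These are the derivatives of the forward and backward flows. Convexity gives $\|Q_{s,t}\|_\op\le1$. Set
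\[
A_t^+(I'):=\int_{I'}\ind_{s<t}\,Q_{s,t}\,ds,\qquad A_t^-(I'):=-\int_{I'}\ind_{s>t}\,Q_{s,t}\,ds,\qquad A:=A^++A^-.
\]
If $d\B$ is perturbed in the direction $\bs v\ind_{I'}ds$, with $\X_{-L}$ fixed, the derivative of $\X_t$ is $\sqrt2A_t^+(I')\bs v$. If $d\hat\B$ is perturbed in that direction, with $\X_T$ fixed, the derivative is $\sqrt2A_t^-(I')\bs v$.

Let $F$ be a smooth function of the grid values, with bounded gradient. Apply Gaussian integration by parts to each term of \eqref{lz}. For fixed $\bth$, writing $Y=Y^{\bth}$, we obtain
\begin{equation}\label{stein}
\E\,Y(I')F(Y)=\sum_t\E\big[\bth^\top A_t(I')\bth\;\partial_tF(Y)\big].
\end{equation}
Let $A(I,I')$ be the increment of $t\mapsto A_t(I')$ over $I$, or its value at $0$ if $I=*$. Define $A^\pm(I,I')$ likewise. Their operator norms are at most $2|I'|$. We choose
\[
\tau(I,I'):=\bth^\top A(I,I')\bth,
\]
where \emph{in the second argument} $*$ is read as the interval $(-L,0]$.

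Since $Y_0=Y((-L,0])+Y_{-L}$, identity \eqref{stein} gives $\cR_s(f)=s^{-1/2}\E[Y_{-L}\,\partial_*f_s(\sqrt sY)]$. By reversibility and the spectral gap, the conditional expectation of $Y_{-L}$ given $(\X_t)_{t\ge0}$ has $L^2$ norm at most $e^{-L/C_P}$. Hence
\begin{equation}\label{rem1}
|\cR_s(f)|\le as^{-1/2}.
\end{equation}

\subsection{Concentration of the kernel}

Put $\Xi(I,I'):=\ip{D\X(I)}{\X(I')}$, with the same convention for $*$. We compare $\tau$ with $\tr(DA)$, then $\tr(DA)$ with $\Xi$, and finally $\Xi$ with its mean. The first step is \eqref{hw}. The second uses a Gaussian change of variables, as in Ramer \cite{ramer}.

\begin{lem}\label{div}
For every $b\ge3a|I'|$,
\[
\|\tr(DA(I,I'))-\Xi(I,I')\|_n\lesssim bn+|I'|\,\|D\X(I)\|_{2n}^2/b .
\]
\end{lem}

\begin{proof}
Put $\bs g:=\B(I')/\sqrt{|I'|}$. Condition on $\X_{-L}$ and on the component of $\B$ independent of $\bs g$. Then $\Phi:=\sqrt{|I'|}\,D\X(I)$ is a $C^1$ function of $\bs g$, with $\nabla\Phi=\sqrt2DA^+(I,I')$ and $|\nabla\Phi|_\HS\le b$. Let
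\[
\zeta:=\ip{\bs g}\Phi-\operatorname{div}\Phi=\ip{\B(I')}{D\X(I)}-\sqrt2\tr(DA^+(I,I')).
\]
For $\lambda=\pm1/(2b)$, the map $\mathrm{Id}+\lambda\Phi$ is a diffeomorphism of $\R^d$. Therefore
\[
\E\big[\det(\mathrm{Id}+\lambda\nabla\Phi)\exp(-\lambda\ip{\bs g}\Phi-\lambda^2|\Phi|^2/2)\big]=1 .
\]
The power series shows that $\log\det(\mathrm{Id}+H)\ge\tr H-|H|_\HS^2$ when $|H|_\HS\le\frac12$. So
\[
\E\exp\Big(\frac{|\zeta|}{2b}-\frac{|\Phi|^2}{8b^2}\Big)\le2e^{1/4},
\]
and this also holds without the conditioning. Thus $\|\zeta\|_n\lesssim bn+\|\Phi\|_{2n}^2/b$. The same argument applies to $\hat\B$ and $A^-$. Add the two estimates and use \eqref{lz}.
\end{proof}

For the third step, let $\bs m_t(\x):=\E_{\x}\X_t$ and $J_t(\x):=\nabla\bs m_t(\x)=\E_{\x}Q_{0,t}$. Set $J_t:=0$ for $t<0$.

\begin{lem}\label{anal}
For $q\ge n$ and $t,r>0$,
\[
\big\|\,\|D^{1/2}(J_{t+r}-J_t)(\X_0)\|_\op\big\|_q\lesssim a\min(1,qr/t).
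\]
\end{lem}

\begin{proof}
The bound $2a$ is immediate. For the other bound we follow Stein's argument for the analyticity of symmetric semigroups \cite{stein}. On matrix-valued functions define
\[
P_tM(\x):=\E_{\x}[M(\X_t)Q_{0,t}].
\]
This semigroup contracts $L^\infty(\mu;S_\infty)$ and $L^2(\mu;S_2)$, where $S_q$ denotes the complex Schatten class. It is self-adjoint on $L^2(\mu;S_2)$, because time reversal transposes $Q_{0,t}$. So $P_z$ is an analytic family of $L^2$ contractions for $\operatorname{Re}z>0$.

For $|\varphi|<\pi/2$, apply Stein's interpolation theorem to $z\mapsto P_{te^{i\varphi z}}$ on the strip $0\le\operatorname{Re}z\le1$. The time is real on the left edge, where we use the $L^\infty$ bound. On the right edge we use the $L^2$ bound. Evaluating at $z=2/q$ shows that $P_w$ contracts $L^q(\mu;S_q)$ whenever $|\arg w|<\pi/q$. Cauchy's estimate then gives $\|\partial_tP_t\|\lesssim q/t$ on that space.

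The constant function $D^{1/q}$ has norm $1$ there, and $P_tD^{1/q}=D^{1/q}J_t$. Finally, $\|D^{1/2-1/q}\|_\op=a^{1-2/q}\le2a$.
\end{proof}

The product of $\mu$ and Wiener measure satisfies a Poincar\'e inequality with a universal constant. It therefore satisfies the standard consequence $\|H-\E H\|_q\lesssim q\|\nabla H\|_q$ for $q\ge2$. Let $H=h(\X_{t_1},\dots,\X_{t_4})$, with the four times in an interval of length $\ell$. Since $\|Q\|_\op\le1$, we get
\begin{equation}\label{poin}
\|H-\E H\|_q\lesssim q\sqrt{1+\ell}\,\sum_i\|\nabla_ih(\X_{t_1},\dots,\X_{t_4})\|_q .
\end{equation}
In particular $\|D\X_t\|_q\lesssim aq$.

\begin{lem}\label{gram}
If $I,I'\in\cD_k$ are at distance $jr$, where $r=r_k$, then
\[
\|\Xi(I,I')-\E\Xi(I,I')\|_n\lesssim n^3a\sqrt{r/(1+j)} .
\]
\end{lem}

\begin{proof}
For $j=0$ use \eqref{poin} and \eqref{incr}. Let $j\ge1$ and $\ell:=jr\le T$. By symmetry and stationarity we may take $I=(-r,0]$ and $I'=(\ell,\ell+r]$. Put $\bs w:=\bs m_{\ell+r}-\bs m_\ell$. The Clark--Ocone formula gives
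\[
\X(I')=\bs w(\X_0)+\sqrt2\int_0^{\ell+r}K_s\,d\B_s,\qquad K_s:=(J_{\ell+r-s}-J_{\ell-s})(\X_s).
\]
The vector $D\X(I)$ is known at time $0$, and $|K_s^\top D\X(I)|\le\|D^{1/2}K_s\|_\op|D^{1/2}\X(I)|$. We apply the Burkholder--Davis--Gundy inequality with constant $C\sqrt n$, followed by \eqref{incr} and Lemma \ref{anal}. The stochastic integral contributes to $\Xi$ a centred term whose $L^n$ norm is at most
\[
C\sqrt n\cdot\sqrt{nr}\cdot a\Big(r+\int_0^\infty\min(1,nr/t)^2dt\Big)^{1/2}\lesssim n^{3/2}ar\lesssim n^{3/2}a\sqrt{r/j}.
\]

The remaining term is $H:=\ip{D\X(I)}{\bs w(\X_0)}$. For a unit vector $\bs e$,
\[
\E\ip{\bs e}{\bs w(\X_0)}^2=\int e^{-2\lambda\ell}(1-e^{-\lambda r})^2\nu_{\bs e}(d\lambda)\le\frac{r^2}\ell\int\lambda\,\nu_{\bs e}(d\lambda)=\frac rj .
\]
Thus $\|D\bs w(\X_0)\|_2\le a\sqrt{r/j}$. Apply \eqref{poin} to $|D\bs w(\X_0)|$, and use Lemma \ref{anal} and $a\lesssim\sqrt r$:
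\[
\|D\bs w(\X_0)\|_n\lesssim a\sqrt{r/j}+n^2a^2/j\lesssim n^2a\sqrt{r/j}.
\]
Lemma \ref{anal} and \eqref{incr} also give $\|\nabla\bs w(\X_0)^\top D\X(I)\|_n\lesssim(an/j)\sqrt{nr}$. These two estimates bound the gradients of $H$, and \eqref{poin} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
First let $V$ be as above, and take norms over $\bth$ and $\X$ jointly. For $I,I'\in\cD_k$ at distance $jr$ we have $\E\Xi(I,I')=\Sigma(I,I')$. By \eqref{hw}, Lemma \ref{div} with $b=3ar$, \eqref{incr} and Lemma \ref{gram},
\[
\|\Gamma(I,I')\|_n\lesssim nar+n^3a\sqrt{r/(1+j)} .
\]

Suppose that one argument, or both, is $*$. Then $|\E\Xi-\Sigma|\le2e^{-L/C_P}\le2a$ by \eqref{spec}. The three comparisons cost $Can^2$, $Can^2$ and $Can^{5/2}$. These bounds come from \eqref{hw}, from Lemma \ref{div} with $b=3a(L+T)$, and from \eqref{poin}, respectively.

Now sum the squares, using Minkowski's inequality in $L^{n/2}$ and $\sum_{j<2^k}(1+j)^{-1}\lesssim n$. This yields
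\[
\|e_\Gamma(I)\|_n\lesssim an^{7/2}.
\]
Apply Lemma \ref{comp} for each fixed $\bth$, with $\sigma=a$ and the remainder \eqref{rem1}. Averaging over $\bth$ by means of \eqref{max} gives $\E_{\bth}\W(Y^{\bth},G)\lesssim an^5$.

For general $\mu$, convolve with $N(0,\mathrm{Id}/j)$ and rescale to an isotropic measure $\mu_j$. Its potential is smooth and convex, with bounded Hessian. By the stability theorem of \cite{asz}, weak convergence of log-concave measures implies convergence of the finite dimensional distributions of the associated stationary diffusions. Tightness in the uniform norm follows from \eqref{lz}. The covariances converge because the fourth moments are bounded. So the Gaussian processes converge too, being tight by \eqref{spec}. Since $\W$ is weakly lower semicontinuous, Fatou's lemma finishes the proof.
\end{proof}

\subsection{The Ornstein--Uhlenbeck case and the lower bound}\label{sec:lim}

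\begin{proof}[Proof of Corollary \ref{ou}]
By Theorem \ref{main}(i), the convergence holds if and only if $\W(G,U)\to0$. The processes $G$ are tight and have uniformly integrable suprema. The measures $\nu$ in \eqref{spec} are tight, and a Laplace transform is determined by its values on $[0,T]$. So the condition is that $\nu$ tends weakly to the point mass at $1$. Now
\[
\frac1d\sum_i\|x_i\|_{H^{-1}(\mu_d)}^2-1=\int\lambda^{-1}\nu(d\lambda)-1=\int\frac{(\lambda-1)^2}\lambda\,\nu(d\lambda).
\]
The last expression gives one implication. The middle one gives the other, since $\lambda^{-1}\le C_P$ on the support of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Take the product of $d/2$ intervals $[-\sqrt3,\sqrt3]$ and $d/4$ discs of radius $2$. This body is isotropic. Let $\rho_1$ and $\rho_2$ be the autocovariances of a coordinate in an interval and in a disc. By Remark \ref{solid}, $\rho_1$ decays at rate $\pi^2/12<0.83$. The Neumann spectral gap of the disc is $(1.841\ldots/2)^2>0.84$. So $\rho_1\ne\rho_2$, and by analyticity $\rho_1(t)\ne\rho_2(t)$ for some fixed $t\in(0,1]$.

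Let $s:=\sum_{j\le d/2}\theta_j^2$. The increment $Y_t^{\bth}-Y_0^{\bth}$ is a sum of independent, bounded, symmetric terms, one from each factor. Multiplying their characteristic functions gives
\[
\E\cos(Y^{\bth}_t-Y^{\bth}_0)=\exp\big(-1+s\rho_1(t)+(1-s)\rho_2(t)\big)+O\Big(\sum_j\theta_j^4\Big).
\]
The main term is a bi-Lipschitz function of $s$, which has the $\mathrm{Beta}(d/4,d/4)$ law. Its mean distance from any constant is therefore at least $c/\sqrt d$. The error term has mean $O(1/d)$. Since $z\mapsto\cos(z_t-z_0)$ is $2$-Lipschitz, the claim follows.
\end{proof}

\subsection{An arbitrary starting point}\label{sec:fixed}

\begin{proof}[Proof of Theorem \ref{fixed}]
The process solves the Skorokhod problem in $K$ driven by $\sqrt2\B$ \cite{tanaka}. By convexity, reflection does not increase the distance between two solutions, or the distance to a point of $K$. The first fact shows that a Cameron--Martin shift $\bs h$ moves $\X_t$ by at most $\sqrt2\int_0^t|\bs h'|$. So the Malliavin derivative satisfies $\|\sD\X_t\|_\op\le\sqrt{2T}$, and $\E|\bar\X_t|^2\lesssim d$. The second fact and It\^o's formula give $\|\X_t-\X_s\|_q\le C_q\sqrt{d|t-s|}$.

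We use the standard rules of Malliavin calculus \cite{nualart}. Let $\mathsf P_u$ be the OU semigroup on Wiener space, and put
\[
\bs\Psi_t:=\int_0^\infty\mathsf P_u\bar\X_t\,du,\qquad A(s,t):=\sD\X_s\,(\sD\bs\Psi_t)^* .
\]
Mehler's formula gives $\|\sD\bs\Psi_t\|_\op\le\sqrt{2T}$. Combined with Bessel's inequality it also gives, almost surely for all $\bs e$,
\[
|\sD^2\ip{\bs e}{\bs\Psi_t}|_\HS\le\sqrt{2T}\,|\bs e|\int_0^\infty\frac{e^{-2u}\,du}{\sqrt{1-e^{-2u}}}=\sqrt{2T}\,|\bs e| .
\]
Let $\operatorname{Sk}$ denote the Skorokhod integral, so that $\operatorname{Sk}(\sD\bs\Psi_t)=\bar\X_t$. With $\xi:=\sum_i\bar X_s^i\,\sD\Psi_t^i$, the product rule reads
\[
\tr A(s,t)=\ip{\bar\X_s}{\bar\X_t}-\operatorname{Sk}(\xi).
\]
The first term has variance $O(d)$ by the Gaussian Poincar\'e inequality. The second is centred, and
\[
\E\operatorname{Sk}(\xi)^2\le\E|\xi|^2+\E|\sD\xi|_\HS^2\lesssim d+\E|\bar\X_s|^2\lesssim d .
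\]
Put $\tau_{st}:=\bth^\top A(s,t)\bth$, and let $\Sigma_{st}$ be the covariance of $G^{\x}$. Together with \eqref{hw}, the above gives $\|\tau_{st}-\Sigma_{st}\|_2\lesssim d^{-1/2}$.

Work with the values of $Y:=\ip\bth{\bar\X}$ at $N:=\lceil d^{1/4}\rceil$ equally spaced times. Duality gives $\E Y_tF(Y)=\sum_s\E\,\tau_{st}\,\partial_sF(Y)$. So \eqref{interp} holds in these coordinates with $\cR_s=0$. Let $f$ be $1$-Lipschitz for the maximum norm, and take $\sigma:=d^{-1/8}$. Integrating by parts against $\sigma g$ bounds the right side of \eqref{interp} by $\sigma^{-1}\E|\tau-\Sigma|_\HS$. On average over $\bth$, the distance on the grid is therefore at most
\[
C\big(\sigma\sqrt{\log N}+\sigma^{-1}Nd^{-1/2}\big)\lesssim d^{-1/9}.
\]
Finally, $\|Y_t-Y_s\|_q\le C_q|t-s|^{1/2}$ jointly in $\bth$ and $\X$, and the same holds for $G^{\x}$. By Kolmogorov's criterion both processes have H\"older norms of order $4/9$ with bounded mean. The discretisation thus costs $CN^{-4/9}\lesssim d^{-1/9}$.
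\end{proof}

\section{Results for random walk on the cube}\label{sec:cube}

We prove Theorem \ref{cube}. Put $a:=|\bth|_\infty\ge d^{-1/2}$, so that $\delta\le2a^2$.

A given coordinate flips by time $T$ with probability at least $1-e^{-\delta\lfloor T/\delta\rfloor/2}\ge1-e^{-1/4}>\frac15$. So $Y=Y^{\bth}$ has a jump of size $2a$ with at least this probability. As $U$ is continuous, this proves both the lower bound and the necessity of $a\to0$. It remains to prove the upper bound, which also gives sufficiency.

\subsection{A martingale and its kernel}

Write $X_j(m)$ and $Y(m)$ for the values after $m$ steps. Let $\iota_m$ be the coordinate flipped at step $m$, with $\iota_m=0$ if there is none. The $\iota_m$ are independent, and $\Prb(\iota_m=j)=\delta/2$ for $j\ge1$. We write $m\in I$ for $m\delta\in I$, and consider only steps with $m\delta\le T$. Define
\[
\zeta_m^j:=X_j(m-1)(\delta-2\cdot\ind_{\iota_m=j}),\qquad w_m:=\sum_j\theta_j\zeta_m^j,\qquad M_t:=\sum_{m\delta\le t}w_m .
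\]
Then $w_m=u_m+\delta Y(m-1)$, where $u_m:=Y(m)-Y(m-1)$. These are martingale differences, with conditional variance $2\delta-\delta^2Y(m-1)^2$.

Put $b_j:=|\theta_j|+d^{-1/2}\le2a$ for $j\ge1$, so that $\sum_jb_j^2\le4$. Since $\delta|Y|\le2d^{-1/2}$, we have $|w_m|\le4a$ always, and $|w_m|\le2b_j$ if $\iota_m=j\ge1$.

We use Pinelis's inequality \cite[Theorem 4.1]{pin}. For a Hilbert-valued martingale $(S_m)$ started at $0$, with differences $\Delta_m$, and for $q\ge2$,
\begin{equation}\label{pin}
\big\|\max_m|S_m|\big\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_m\E[|\Delta_m|^2\mid\text{past}]\Big)^{1/2}\Big\|_q+q\,\big\|\max_m|\Delta_m|\big\|_q .
\end{equation}
It gives $\E\omega(M)\lesssim an$ and $\|\sup|M|\|_n\lesssim n$. Since $Y_t=y+M_t-\int_0^{\delta\lfloor t/\delta\rfloor}Y_s\,ds$, Gronwall's lemma yields
\begin{equation}\label{gron}
\big\|\sup|Y|\big\|_n\lesssim|y|+n,\qquad\W(Y,U)\lesssim\W(M,\sqrt2B)+a^2(|y|+n).
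\end{equation}
We shall apply Lemma \ref{comp} to $M$ and $Z=\sqrt2B$.

Let $N_j(I)$ count the flips of coordinate $j$ in $I$. Put
\[
N_j:=N_j((0,T]),\qquad\Lambda:=\max_jb_j(1+N_j)^2,\qquad S(I):=\sum_jb_j^2N_j(I).
\]
Each $N_j$ is binomial with mean at most $T/2$, so $\E\Lambda^q\le\sum_jb_j^q(Cq)^{2q}$. Also $S(I)$ is a sum over $m\in I$ of independent terms in $[0,4a^2]$. Using Bernstein's inequality for the latter, we obtain for $q\ge n$ and $I\in\cD_k$
\begin{equation}\label{LS}
\|\Lambda\|_q\lesssim aq^2,\qquad\|S(I)\|_q\lesssim r_k+qa^2 .
\end{equation}

Let $M-v_m$ be the path obtained when $\iota_m$ is replaced by $0$. Then $v_m=0$ if $\iota_m=0$. If $\iota_m=j\ge1$, the replacement reverses coordinate $j$ from step $m$ onwards. So $v_m$ is a step function, with jump $u_m$ at step $m$ and jump $2\theta_j\zeta_l^j$ at each step $l>m$.

The path $M-v_m$ is a function of $(\iota_l)_{l\ne m}$, and $w_m$ has mean zero given these variables. Write $M=\sum_mw_m\chi_m$ with $\chi_m:=\ind_{[m\delta,T]}$. For smooth $F$ it follows that
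\[
\E\ip M{\nabla F(M)}=\sum_m\E\,w_m\ip{\chi_m}{\nabla F(M)-\nabla F(M-v_m)} .
\]
We choose $\tau:=\sum_mw_m\,v_m\otimes\chi_m$. Taylor's formula then gives
\begin{equation}\label{third}
|\cR_s(f)|\le\E\sum_m|w_m|\sup_{0\le u\le1}\big|\nabla^3f_s(\sqrt s(M-uv_m))[\chi_m,v_m,v_m]\big| .
\end{equation}

\subsection{The two error terms}

\begin{lem}\label{second}
For every dyadic interval $I$, $\|e_\Gamma(I)\|_n\lesssim a(n^3+|y|)$.
\end{lem}

\begin{proof}
Let $I,I'\in\cD_k$ and $r=r_k$. We have
\[
\Gamma(I,I')=\ind_{I=I'}\Big(\sum_{m\in I}w_mu_m-2r\Big)+2\sum_{l\in I}\sum_j\theta_j\zeta_l^j\,c_{j,l}(I'),\qquad c_{j,l}(I'):=\sum_{\substack{m\in I',\ m<l\\ \iota_m=j}}w_m .
\]
The variable $w_mu_m$ has conditional mean $2\delta-\delta^2Y(m-1)^2$ and conditional variance $O(a^2\delta)$, and it is bounded by $8a^2$. By \eqref{pin}, \eqref{gron} and $\delta|Y|\le2a$, the first term has $L^n$ norm at most $Ca\sqrt r\,(n+|y|)$.

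For predictable vectors $c_j$ in a Hilbert space, the martingale difference $\sum_j\theta_j\zeta_l^jc_j$ has conditional second moment at most $2\delta\sum_j\theta_j^2|c_j|^2$. Its norm is at most $4a\max_j|c_j|$. Note also that $\sum_{I'}|c_{j,l}(I')|\le2b_jN_j\le2\Lambda$.

For fixed $I$, view the second term as a martingale in $l$ with values in $\ell^2$, indexed by $I'$. Its predictable variation is at most $Cr\Lambda^2$. For fixed $I'$, view it as a martingale with values indexed by $I$. Its predictable variation is then at most
\[
C\sum_j\theta_j^2b_j^2N_j(I')^2\le Ca\Lambda S(I').
\]
In both cases the differences are at most $Ca\Lambda$. By \eqref{pin} and \eqref{LS}, both vectors have $L^n$ norm at most $Cn^3a\sqrt r$. Multiply by $2^{k/2}$ to conclude.
\end{proof}

\begin{lem}\label{thirdlem}
If $\sigma=C_1an^4$ with $C_1$ large enough, then $\int_0^1|\cR_s(f)|\,ds\lesssim an^7$.
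\end{lem}

\begin{proof}
Write $|z|_1:=\sum_\alpha|z_\alpha|$. The coordinate $z_\alpha$ is bounded by the variation of $z$ on $I_\alpha$. So, if $\iota_m=j\ge1$,
\[
|(\chi_m)_\alpha|\le\ind_{m\in I_\alpha},\quad|\chi_m|_1\lesssim n,\quad|(v_m)_\alpha|\lesssim b_j(N_j(I_\alpha)+|I_\alpha|),\quad|v_m|_1\lesssim nb_j(1+N_j).
\]
Grouping the steps according to $\iota_m$, we deduce that
\begin{equation}\label{weight}
\sum_m|w_m|\Big(|(\chi_m)_\alpha|\,|v_m|_1^2+|(v_m)_\alpha|\,|\chi_m|_1|v_m|_1\Big)\lesssim n^2\Lambda\,\big(S(I_\alpha)+|I_\alpha|\big).
\end{equation}
By \eqref{LS} and Markov's inequality, the event $\mathcal G:=\{\Lambda\le C_0an^2\}$ has probability at least $1-a^4$ for a suitable $C_0$. Choose $C_1$ so that $|v_m|_1\le\sigma/n$ for all $m$ on $\mathcal G$.

Use the representation \eqref{noise}. For $|\beta|,|\gamma|\le|\alpha|$ we have $h_\beta,h_\gamma\ge h_\alpha\ge\sigma$, and
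\[
\partial_\alpha\partial_\beta\partial_\gamma f_s(z)=\E_\eta\big[\partial_\alpha f(z+\eta)(g_\beta g_\gamma-\ind_{\beta=\gamma})\big]/(h_\beta h_\gamma).
\]
Let $g^*:=\max_\alpha|g_\alpha|$. A shift of $z$ by a vector $v$ with $|v|_1\le\sigma/n$ can be absorbed into $g$. The density of this change of measure is at most $e^{g^*/n}$, and each $g_\beta$ moves by at most $1$. Hence
\[
|\partial_\alpha\partial_\beta\partial_\gamma f_s(z-v)|\lesssim h_\alpha^{-2}\pi_\alpha(z),\qquad\pi_\alpha(z):=\E_\eta\big[|\partial_\alpha f(z+\eta)|(1+g^*)^2e^{g^*/n}\big].
\]
The weights $\pi_\alpha(z)$ do not depend on $v$, and $\sum_{|\alpha|=k}\pi_\alpha(z)\lesssim n$ for every $k$.

Expand \eqref{third} in coordinates, and in each term let $\alpha$ be an index of highest level. By \eqref{weight}, \eqref{LS} and \eqref{max}, the contribution of $\mathcal G$ is at most
\[
Can^5\sum_{k=0}^n\frac{r_k+na^2}{\kappa(1-s)2^{-k}+\sigma^2}\lesssim\frac{an^6}{1-s+a^2}.
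\]
Its integral over $s$ is $O(an^7)$.

Off $\mathcal G$, we bound each third derivative by $C\sigma^{-2}$. By the Cauchy--Schwarz inequality, the contribution is at most
\[
C\sigma^{-2}n^3\,\E\big[\Lambda S((0,T])\ind_{\mathcal G^c}\big]\lesssim a .\qedhere
\]
\end{proof}

Lemmas \ref{comp}, \ref{second} and \ref{thirdlem} give $\W(M,\sqrt2B)\lesssim an^7+a|y|n^{3/2}$. With \eqref{gron}, this completes the proof of Theorem \ref{cube}.

\end{document}
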